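\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Price of Self-Tuning Minimum-Norm Control of Cooperative Manipulators on Periodic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two manipulators sharing a load need their relative grasp pose in order to carry it with minimum-norm actuation. Aghili's self-tuning controller learns this pose if the rotation axis of the object keeps changing. We determine what is lost when it does not. We consider a periodic task of duration $t_f$, with actuation and velocity errors of total energy at most $\delta^2$, where $t_f$ and $\delta$ are known. The dynamics are known, those of the second arm are compensated, the motion of the first arm is measured exactly, and the actuators are unlimited. Among controllers whose tracking error energy is $o(\delta\sqrt{t_f})$, the locally minimax excess of actuation energy is $(2\sqrt{\Psi}+o(1))\,\delta\sqrt{t_f}$ as $\delta/\sqrt{t_f}\to0$ with $\delta$ bounded away from zero. The constant $\Psi$ is the value of a small semidefinite program, which we solve for uniform transport and for holding a beam. If the second arm carries some force, $\Psi$ is positive exactly when the angular velocity and that arm's ideal force stay parallel to one line while its ideal moment does not. This includes holding almost every load at rest, whatever positive definite weights are put on the two wrenches. The bound is attained by a controller that squeezes the object and needs only a bound on the distance between the grasps. A lower bound of the same form holds when the dynamics of both arms are included.
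\end{abstract}

%------------------------------------------------------
\section{Introduction}
%------------------------------------------------------
Two robots that handle a heavy part spend much of their time holding it still or carrying it along a straight line. Infinitely many pairs of end-effector wrenches produce the required motion, and the usual choice is the pair of least Euclidean norm. That pair depends on the relative pose of the two grasps. If the pose is wrong, feedback can still keep the part on its path, but the arms then push against each other.

Aghili~\cite{Aghili} estimates the relative pose from the twists of the two end-effectors and uses the estimate in a minimum-norm inverse dynamics law. His convergence result concerns a disturbance-free model. It requires a small initial error and an angular velocity whose direction varies. The second condition excludes holding, translation and planar motion, and it is the familiar identifiability condition of hand-eye calibration~\cite{Shiu}.

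Other schemes for uncertain grasp kinematics are given in~\cite{Erhart,Culbertson,Ren}, and grasp frames are identified in a separate experiment in~\cite{Marino,Zhang}. Ren {\em et al.} obtain tracking without persistent excitation, but note that their internal wrench error then only approaches a neighborhood of zero~\cite[Remark~5]{Ren}. We know of no lower bound that says how much of such an error is unavoidable.

The underlying conflict is well known in adaptive control: the optimal input may hide the parameters on which it depends~\cite{Polderman}. For stochastic linear systems this forces regret of order $\sqrt{t_f}$~\cite{Simchowitz,Cassel,Ziemann}. Colin {\em et al.}~\cite{Colin} derive, in an approximate regret model, that probing should be done at the start. Gradina~\cite{Gradina} proves matching bounds with the exact constant for a scalar, memoryless Gaussian model. We take from these works the comparison of nearly indistinguishable plants and the strategy of probing first and committing afterwards. They do not give the constant for a mechanical plant with an unknown rigid transformation and worst-case disturbances, nor do they say which manipulation tasks are affected.

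This paper answers both questions for periodic tasks, in the model of Section~\ref{sec:model}. The exact leading term of the excess actuation energy is $2\sqrt{\Psi}\,\delta\sqrt{t_f}$ (Propositions~\ref{prop:lower} and~\ref{prop:upper}). Provided that the second arm carries some force, a simple geometric test decides whether $\Psi>0$ (Proposition~\ref{prop:geometry}). In that case disturbances of small root-mean-square size $\eps$ cause, in the worst case, an internal wrench of size $(4\Psi)^{1/4}\sqrt{\eps}$. In the other direction, the condition of~\cite{Aghili} can be weakened. The excess stays of order $\delta^2$ for all time if the angular velocities and the ideal forces of the second arm, taken together, are not parallel to one line (Proposition~\ref{prop:bounded}). Finally, we show that weighting the norm does not remove the loss, and we extend the lower bound to the dynamics of both arms.

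%------------------------------------------------------
\section{Self-Tuning Cooperation Control under Disturbances}
%------------------------------------------------------
\subsection{Model and Performance Measures}\label{sec:model}
We write $|a|_S^2=a^\top Sa$. The $L_2$ norms of $|a|$ and $|a|_S$ over $[0,t_f]$, or over an indicated subinterval, are $\|a\|$ and $\|a\|_S$. Twists are ordered as (linear, angular) and wrenches as (force, moment), each in its own tool frame.

Let $A$ be the rotation between the tool frames, and let $\rho$ be the vector from the first grasp to the second, expressed in the second frame. The closure relations of~\cite{Aghili} map the first twist to the second by
\begin{equation}\label{eq:T}
T=\begin{bmatrix}A&-[\rho\times]A\\0&A\end{bmatrix}.
\end{equation}
These matrices form a group isomorphic to $SE(3)$. It is known only that $T$ lies in $\Theta=\{T:|\rho|\le R\}$, where $R$ may be arbitrarily large. The poses near $T$ are
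\[
T_\xi=e^{[\xi]}T,\qquad
[\xi]=\begin{bmatrix}[\xi_\omega\times]&[\xi_v\times]\\0&[\xi_\omega\times]\end{bmatrix},
\qquad \xi=(\xi_v,\xi_\omega)\in\R^6 .
\]

Let $x$ be coordinates for the pose of the first end-effector, let $\nu=L(x)\dot x$ be its twist, and let $u=(u_1,u_2)$ be the commanded wrenches. The plant and the measured twist of the second arm are
\begin{align}
w\triangleq M(x)\ddot x+h(x,\dot x)&=N(u+d),\qquad N=[\,I\;\;T^\top],\label{eq:plant}\\
\nu_2&=T\nu+n.\label{eq:meas}
\end{align}
Here $M$ and $h$ describe the object and the first arm, $d$ is an actuation error and $n$ is a velocity error. This is the model of~\cite{Aghili} with disturbances added and with the second arm's own dynamics compensated. Those dynamics are restored in Section~\ref{sec:ext}.

For a reference $x_d$, put $e=x-x_d$ and $z=(e,\dot e)$, and let $\nu_d,w_d$ be the values of $\nu,w$ along the reference. We assume the following.
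\begin{enumerate}
\item $M,h,L$ are known, $\dot x_d$ and $\ddot x_d$ are bounded, and $z(0)=0$. In some tube $|z|\le r_z$, the matrices $M,M^{-1},L$ and the first derivatives of $M,h,L$ are bounded.
\item $\nu_d$ and $w_d$ are continuous and periodic, possibly constant. The period is the unit of time, $t_f$ is an integer, and $\langle\cdot\rangle$ denotes the mean over a period.
\item $\|d\|^2+\|n\|^2\le\delta^2$, where $\delta\ge\delta_0$ for a fixed $\delta_0>0$.
\end{enumerate}
A {\em controller} is any deterministic causal map from $(x,\dot x,\nu_2)$ to $u$ for which the closed loop has a unique solution with $u\in L_2$. It may depend on $t_f$ and $\delta$. Limits are taken along any sequence of pairs $(t_f,\delta)$ with
\[
\eps\triangleq\delta/\sqrt{t_f}\to0 .
\]
Note that $\delta\sqrt{t_f}=\eps t_f$ and $\delta^2=o(\eps t_f)$. Constants denoted by $C$ do not depend on $t_f$, $\delta$ or the disturbances.

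Performance is measured by the {\em excess actuation} and the {\em tracking error energy},
\[
W=\|u\|^2-\|N^+Nu\|^2,\qquad
E=\|z\|^2+\|\nu-\nu_d\|^2+\|w-w_d\|^2 ,
\]
where $N^+=N^\top Q^{-1}$ and $Q=I+T^\top T$. Thus $W$ compares the command with the smallest command having the same resultant. Put
\[
H=I+TT^\top,\qquad B=TQ^{-1}=H^{-1}T .
\]
With $p=u_2-BNu$, the command splits orthogonally as $u=N^+Nu+(-T^\top p,\,p)$. The second term is an internal wrench, and
\begin{equation}\label{eq:p}
W=\|p\|_H^2,\qquad p=u_2-B(w-Nd).
\end{equation}
The {\em ideal wrench} of the second arm is $u^*(t)=Bw_d(t)$.

\subsection{Parameters Hidden by the Task}
Differentiating $Hu^*=Tw_d$ gives the sensitivity of the ideal wrench to the pose:
\begin{equation}\label{eq:D}
D_\xi(t)\triangleq\frac{d}{d\alpha}B(T_{\alpha\xi})w_d(t)\Big|_{\alpha=0}
=H^{-1}\big([\xi]u^*-TT^\top[\xi]^\top u^*\big).
\end{equation}
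For a $6\times6$ matrix $\Sigma\succeq0$, define the quadratic forms
\begin{align*}
G(\xi)&=\big\langle|D_\xi|_H^2\big\rangle,\\
F(\xi)&=\big\langle|T^\top[\xi]^\top u^*|^2_{Q^{-1}}+|[\xi]T\nu_d|^2\big\rangle,\\
P_\Sigma(\xi)&=\tr\big(Q^{-1}T^\top[\xi]^\top\Sigma\,[\xi]T\big).
\end{align*}
The form $G$ is the cost per unit time of a pose error $\xi$. The form $F$ measures how visible that error is while the task is executed ideally. The form $P_\Sigma$ measures how visible it is made by an internal wrench with second moment $\Sigma$. Note that $P_I$ is positive definite. The hidden errors form the subspace
\[
K=\ker F=\{\xi:\ [\xi]T\nu_d(t)=0\ \text{ and }\ [\xi]^\top u^*(t)=0\ \text{ for all }t\}.
\]
The constant in our results is
\begin{equation}\label{eq:Psi}
\Psi(T)=\min\{\tr(H\Sigma):\ \Sigma\succeq0,\ \ P_\Sigma\ge G\ \text{on }K\}.
\end{equation}
This is a semidefinite program of the kind used in application-oriented experiment design~\cite{Hjalmarsson}. It is feasible, and $\Psi>0$ if and only if $G$ does not vanish identically on $K$.

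Write $T\nu_d=(v,\omega)$ and $u^*=(f,m)$, and put $J=I-\frac14[\rho\times]^2$.

\begin{proposition}\label{prop:geometry}
Suppose that $f$ is not identically zero.
\begin{enumerate}
\item[(a)] If the vectors $\omega(t)$ and $f(t)$, $0\le t\le1$, are not all parallel to one line, then $K=\{0\}$ and $\Psi=0$.
\item[(b)] If they are all parallel to a unit vector $a$, then $(a,0)\in K$ and
\begin{equation}\label{eq:Psi0}
\Psi\ \ge\ \Psi_0\triangleq2\Big\langle\min_{\alpha\in\R}|m(t)-\alpha a|_J^2\Big\rangle .
\end{equation}
Equality holds if $\dim K=1$ or $\Psi_0=0$. In particular, $\Psi>0$ if and only if $m(t)\times a\ne0$ for some $t$.
\end{enumerate}
\end{proposition}
{\sc Proof:} The conditions defining $K$ are
\begin{equation}\label{eq:K}
\begin{aligned}
\xi_\omega\times\omega&=0,&\qquad \xi_v\times\omega+\xi_\omega\times v&=0,\\
\xi_\omega\times f&=0,&\qquad \xi_v\times f+\xi_\omega\times m&=0 .
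\end{aligned}
\end{equation}
In case (a) the left column gives $\xi_\omega=0$, and the right column then gives $\xi_v=0$.

In case (b), $\xi=(a,0)$ satisfies \eqref{eq:K}. For this $\xi$ we have $[\xi]u^*=(a\times m,0)$, and $[\xi]^\top p=-(0,a\times g)$ for $p=(g,\mu)$. The identities of Appendix~A give
\begin{gather*}
G(\xi)=\tfrac12\big\langle|a\times m|^2_{J^{-1}}\big\rangle,\qquad
P_{pp^\top}(\xi)=\tfrac12|a\times g|^2_{J^{-1}},\\
|p|_H^2=2|g|_J^2+2|\mu+\tfrac12\rho\times g|^2 .
\end{gather*}
Since $(J^{1/2}a)\times(J^{1/2}g)=(\det J)^{1/2}J^{-1/2}(a\times g)$, we have
\[
|a\times g|^2_{J^{-1}}=\gamma\min_\alpha|g-\alpha a|_J^2,\qquad\gamma=|a|_J^2/\det J .
\]
Hence $G(\xi)=\gamma\Psi_0/4$ and $P_{pp^\top}(\xi)\le\gamma|p|_H^2/4$. The last inequality is an equality when $a^\top Jg=0$ and $\mu=-\frac12\rho\times g$. Every $\Sigma\succeq0$ is a sum of matrices $pp^\top$. So \eqref{eq:Psi}, with $K$ replaced by the line through $(a,0)$, has value exactly $\Psi_0$. This proves \eqref{eq:Psi0} and the case $\dim K=1$.

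If $\Psi_0=0$, then $m(t)$ is always parallel to $a$. At a time when $f\neq0$, the second row of \eqref{eq:K} forces $\xi_\omega$ and then $\xi_v$ to be parallel to $a$. Thus $[\xi]u^*=(\xi_\omega\times f+\xi_v\times m,\ \xi_\omega\times m)$ vanishes for all $t$ and all $\xi\in K$, and $\Psi=0$. \hfill$\Box$

\medskip
Consider a constant load $w_d$ that is held at rest or translated uniformly. Then $\Psi>0$ whenever $f\times m\ne0$. Since $B$ is invertible, this is true of almost every load, for every grasp geometry. If $v\times f\ne0$, then \eqref{eq:K} gives $\dim K=1$, so $\Psi=\Psi_0$.

As an example with $\dim K=2$, let gravity-compensated arms hold a horizontal beam of weight $w_0$ at rest. Let its center of mass lie between the grasps, at signed distance $\Delta$ from their midpoint. Appendix~A shows that
\begin{equation}\label{eq:beam}
\Psi=\frac{2w_0^2\Delta^2}{4+|\rho|^2},
\end{equation}
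and that pushing and pulling along the beam is an optimal probe. Lengths are measured in the unit implicit in the Euclidean norm of a wrench.

\subsection{A Lower Bound for All Controllers}
Fix a controller and run it at the pose $T$ with $d=n=0$. Let $W_0$, $E_0$ and $p$ refer to this {\em nominal run}, and put $\Sigma_0=\int_0^{t_f}pp^\top dt$. For $\xi\in K$ with $|\xi|\le1$, let primes denote evaluation at $T'=T_\xi$. Define
\begin{equation}\label{eq:mask}
d'=N'^+(T-T')^\top u_2,\qquad n'=(T-T')\nu .
\end{equation}
Then $N'(u+d')=Nu$ and $T'\nu+n'=T\nu$. The run at $(T',d',n')$ therefore has the same motion, measurements and commands as the nominal run. Its tracking error energy is $E_0$.

Because $\xi\in K$, both $(T-T')^\top u^*$ and $(T-T')\nu_d$ vanish identically. Substitute $u_2=u^*+p+B(w-w_d)$ in \eqref{eq:mask}, and use $|N^+y|=|y|_{Q^{-1}}$. This gives
\begin{equation}\label{eq:energy}
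\|(d',n')\|\le\sqrt{P_{\Sigma_0}(\xi)}+c\,|\xi|\sqrt{E_0}+c\,|\xi|^2\sqrt{W_0},
\end{equation}
where $c>0$ depends only on $T$. By \eqref{eq:p}, the internal wrench of the new run is determined by
\begin{equation}\label{eq:pprime}
p'=p-(B'-B)w_d-(B'-B)(w-w_d)+B'N'd' .
\end{equation}
Consequently
\begin{equation}\label{eq:rem}
\|p'-(p-D_\xi)\|\le C\big(|\xi|^2\sqrt{t_f}+|\xi|\sqrt{E_0}+\|d'\|\big).
\end{equation}

\begin{proposition}\label{prop:lower}
Let $T$ be an interior point of $\Theta$. There is $\kappa>0$ such that, for every neighborhood $U$ of $T$, every $\lambda>0$ and every sequence of controllers,
\[
\liminf_{\eps\to0}\ \sup_{T'\in U,\ d,\,n}\ \frac{W+\lambda E}{\delta\sqrt{t_f}}\ \ge\ 2\sqrt{\frac{\Psi(T)}{1+\kappa/\lambda}} .
\]
In particular, if $\sup E=o(\delta\sqrt{t_f})$, then $\sup W\ge(2\sqrt{\Psi(T)}-o(1))\,\delta\sqrt{t_f}$.
\end{proposition}
{\sc Proof:} Call the lower limit $Z$, and assume that it is finite. Pass to a subsequence along which it is attained. The nominal run is admissible, so $W_0$ and $E_0$ are $O(\eps t_f)$. Along a further subsequence,
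\[
\frac{\Sigma_0}{\eps t_f}\to\bar\Sigma,\qquad \frac{E_0}{\eps t_f}\to\bar E,\qquad
S\triangleq\tr(H\bar\Sigma)+\lambda\bar E\le Z .
\]
Fix $\zeta\in K$ with
\begin{equation}\label{eq:adm}
\sqrt{P_{\bar\Sigma}(\zeta)}+c\,|\zeta|\sqrt{\bar E}<1,
\end{equation}
and take $\xi=\pm\sqrt\eps\,\zeta$. The right side of \eqref{eq:energy}, divided by $\delta$, tends to the left side of \eqref{eq:adm}. Both signs thus give admissible runs for small $\eps$. By the parallelogram law, one of the signs satisfies
\[
\|p-D_\xi\|_H^2\ge W_0+\eps t_f\,G(\zeta).
\]
The right side of \eqref{eq:rem} is $O(\delta)=o(\sqrt{\eps t_f})$, and $H'\to H$. Hence $Z\ge S+G(\zeta)$ for every $\zeta\in K$ that satisfies \eqref{eq:adm}.

Choose $\beta>0$ with $P_{\beta I}(\zeta)\ge c^2|\zeta|^2$ for all $\zeta$, and put
\[
\kappa=\beta\tr H,\qquad \Sigma_1=\bar\Sigma+(\lambda\bar E/\kappa)\,\beta I .
\]
Then $\tr(H\Sigma_1)=S$. By the Cauchy--Schwarz inequality, the square of the left side of \eqref{eq:adm} is at most $(1+\kappa/\lambda)P_{\Sigma_1}(\zeta)$. So $G(\zeta)\le Z-S$ whenever $\zeta\in K$ and this quantity is less than one. By homogeneity,
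\[
G\le(Z-S)(1+\kappa/\lambda)P_{\Sigma_1}\quad\text{on }K .
\]
The matrix $(Z-S)(1+\kappa/\lambda)\Sigma_1$ is therefore feasible in \eqref{eq:Psi}, and
\[
\Psi\le(1+\kappa/\lambda)(Z-S)S\le(1+\kappa/\lambda)Z^2/4 .
\]
This is the first claim. The second follows by letting $\lambda\to\infty$. \hfill$\Box$

\medskip
The first claim allows the controller to leave the reference in order to create the rotations required in~\cite{Aghili}. If tracking has any positive weight, this does not improve the order $\delta\sqrt{t_f}$. The same construction shows that convergence results for the disturbance-free model can be fragile.

\begin{proposition}\label{prop:fragile}
Let $T$ be an interior point of $\Theta$ with $\Psi(T)>0$. Suppose that a controller acting on $[0,\infty)$ has $W_0+E_0<\infty$ in its nominal run at $T$. Then there are poses arbitrarily close to $T$, and disturbances of arbitrarily small total energy, for which its excess actuation on $[0,t]$ grows linearly in $t$.
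\end{proposition}
{\sc Proof:} Let $\xi$ be a small nonzero multiple of a vector in $K$ at which $G>0$. By \eqref{eq:energy}, the disturbances \eqref{eq:mask} have norm $O(|\xi|)$ on $[0,\infty)$. In \eqref{eq:pprime}, the term $(B'-B)w_d=D_\xi+O(|\xi|^2)$ is periodic and not identically zero. All the other terms are square integrable. \hfill$\Box$

\subsection{Design of a Controller Attaining the Bound}
The first arm is responsible for tracking. The signal
\[
y\triangleq w-u_1=T^\top u_2+Nd
\]
can be computed at past times from the recorded motion, without a force sensor. Set $y$, $u_2$ and $d$ to zero for $t<0$. We use inverse dynamics with a one-period correction, as in repetitive control~\cite{Hara}:
\begin{equation}\label{eq:u1}
u_1(t)=M\big(\ddot x_d-2k\dot e-k^2e\big)+h-y(t-1).
\end{equation}
Suppose that the command of the second arm satisfies
\begin{equation}\label{eq:var}
\|u_2(\cdot)-u_2(\cdot-1)\|\le C\delta .
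\end{equation}
Appendix~B shows that, if $k$ is a large enough multiple of $\delta^2$, the state stays in the tube and
\begin{equation}\label{eq:track}
\sup_t|z|\le C\delta/\sqrt k,\qquad E\le C\delta^2,\qquad\|p-(u_2-u^*)\|\le C\delta .
\end{equation}
The same is true on any initial part of the horizon. It remains to choose $u_2$.

Fix a trigonometric polynomial $\phi:\R\to\R^6$ of period one with
\[
\langle\phi\phi^\top\rangle=I,\qquad\langle\phi\,w_d^\top\rangle=0 .
\]
It exists because orthogonality to $w_d$ imposes only six linear conditions on each component. Put
\[
\tau_1=\lceil\eps^{6/5}t_f\rceil,\qquad\tau_2=\lceil\eps^{4/5}t_f\rceil,\qquad\ell=\log(1/\eps).
\]
Since $t_f\ge\delta_0^2\eps^{-2}$, the rounding changes $\tau_1$ and $\tau_2$ only by a factor $1+o(1)$.

\medskip\noindent
{\em Stage 1 (coarse calibration, $\tau_1$ periods).} Apply $u_2=\phi$. Let $\hat T$ be a point of $\Theta$ nearest to $\tau_1^{-1}\int\phi\,y^\top dt$. Hats on $H,Q,F,G,P,D,u^*$ denote evaluation at $\hat T$.

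\medskip\noindent
{\em Stage 2 (squeezing, $\tau_2$ periods).} Let $\Sigma$ attain
\begin{equation}\label{eq:design}
\psi=\min\{\tr(\hat H\Sigma):\ \Sigma\succeq I/\ell,\ \ \ell\hat F+\hat P_\Sigma\ge\hat G\ \text{on }\R^6\}.
\end{equation}
Put $s=\eps t_f/\sqrt\psi$ and apply
\[
u_2=\hat u^*+\sqrt{s/\tau_2}\;\Sigma^{1/2}\phi .
\]
At the end of the stage, let $\hat\xi$ minimize $\|\varrho-\mathcal A\zeta\|$ over $\zeta\in\R^6$. Here the norm is taken over the stage, and
\[
\varrho=\begin{bmatrix}\hat Q^{-1/2}(y-\hat T^\top u_2)\\ \nu_2-\hat T\nu\end{bmatrix},\qquad
\mathcal A\zeta=\begin{bmatrix}\hat Q^{-1/2}\hat T^\top[\zeta]^\top u_2\\ {[\zeta]}\hat T\nu_d\end{bmatrix}.
\]

\medskip\noindent
{\em Stage 3 (remaining time).} Apply the minimum-norm share $u_2=B(\hat T_{\hat\xi})w_d$.

\begin{proposition}\label{prop:upper}
For small $\eps$, this controller satisfies $E\le C\delta^2$ and estimates the pose to within $C\sqrt{\eps\log(1/\eps)}$, uniformly over $\Theta$ and the disturbances. For every $T_0\in\Theta$,
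\[
\lim_{r\to0}\ \limsup_{\eps\to0}\ \sup_{|T-T_0|\le r,\ d,\,n}\ \frac{W}{\delta\sqrt{t_f}}\ \le\ 2\sqrt{\Psi(T_0)} .
\]
\end{proposition}
{\sc Proof:} All estimates up to \eqref{eq:Wpsi} are uniform in $T\in\Theta$ and in the disturbances. The average formed in Stage~1 equals $T+\tau_1^{-1}\int\phi\,(Nd)^\top dt$, so it is within $C\delta/\sqrt{\tau_1}$ of $T$. Hence
\[
T=\hat T_\xi\quad\text{for some }\xi\text{ with }|\xi|\le C\eps^{2/5}.
\]

A fixed multiple of $I$ is feasible in \eqref{eq:design}, so $1/\ell\le\psi\le C$. It follows that $s\ell\le\eps t_f\ell^{3/2}\le\tau_2$ for small $\eps$. In each of the first two stages, $u_2$ is thus periodic and bounded by a constant. So \eqref{eq:var} and \eqref{eq:track} hold up to the end of Stage~2.

Since $\langle\phi\,\hat u^{*\top}\rangle=0$, the cross terms in $\|\mathcal A\zeta\|^2$ vanish, and
\begin{equation}\label{eq:info}
\|\mathcal A\zeta\|^2=\tau_2\hat F(\zeta)+s\hat P_\Sigma(\zeta)\ \ge\ \max\Big\{s\hat G(\zeta),\ \frac{s|\zeta|^2}{C\ell}\Big\}.
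\end{equation}
Using $T-\hat T=[\xi]\hat T+O(|\xi|^2)$, we find $\varrho=\mathcal A\xi+\eta$ with
\[
\eta=\begin{bmatrix}\hat Q^{-1/2}Nd\\ n+(T-\hat T)(\nu-\nu_d)\end{bmatrix}+O(|\xi|^2).
\]
The matrix $Q^{-1/2}N$ has norm one. With \eqref{eq:track}, this gives
\[
\|\eta\|\le(1+C|\xi|)\delta+C|\xi|^2\sqrt{\tau_2}\le(1+C\eps^{1/5})\delta .
\]
The signal $\mathcal A(\hat\xi-\xi)$ is the orthogonal projection of $\eta$ on the range of $\mathcal A$. So \eqref{eq:info} yields
\begin{equation}\label{eq:est}
\hat G(\hat\xi-\xi)\le(1+o(1))\,\delta^2/s,\qquad|\hat\xi-\xi|^2\le C\ell\eps .
\end{equation}
This proves the claim about the estimate. It also gives $|\hat\xi|\le C\eps^{2/5}$. Thus $u_2$ is periodic and bounded in Stage~3 too, and \eqref{eq:track} holds on the whole horizon.

We now bound $\|u_2-u^*\|^2_{\hat H}$ stage by stage. Stage~1 contributes at most $C\tau_1=o(\eps t_f)$. In Stage~2, $u_2-u^*$ is the probe plus a remainder $O(\eps^{2/5})$. In Stage~3, it is $\hat D_{\hat\xi-\xi}$ plus a remainder $O(\eps^{4/5})$. Both remainders have energy $O(\eps^{8/5}t_f)=o(\eps t_f)$. By \eqref{eq:design} and \eqref{eq:est}, the two main terms contribute at most
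\[
s\psi=\eps t_f\sqrt\psi\qquad\text{and}\qquad(1+o(1))\,t_f\delta^2/s=(1+o(1))\,\eps t_f\sqrt\psi .
\]
Since $\hat H-H\to0$ and $\delta^2=o(\eps t_f)$, the last bound in \eqref{eq:track} gives
\begin{equation}\label{eq:Wpsi}
W\le(2\sqrt\psi+o(1))\,\delta\sqrt{t_f}.
\end{equation}

Finally, let $\Sigma^*$ attain \eqref{eq:Psi} at $T_0$, and let $\gamma>0$. At $T_0$, the form $P_{\Sigma^*+\gamma I}-G$ is positive definite on the kernel of the nonnegative form $F$. By Finsler's lemma, adding $\ell_0F$ makes it positive definite on $\R^6$ for some $\ell_0$. By continuity this remains true at all $\hat T$ near $T_0$. So $\Sigma^*+\gamma I$ is feasible in \eqref{eq:design} when $r$ and $\eps$ are small, and $\psi\le\tr(\hat H(\Sigma^*+\gamma I))$. Let $\eps$, $r$ and $\gamma$ tend to zero in this order. \hfill$\Box$

\medskip
When the task hides nothing, the loss does not grow with the horizon at all. The following is proved in Appendix~C.

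\begin{proposition}\label{prop:bounded}
Suppose that $T$ is known to lie in a compact set $\Theta_0\subset\Theta$ on which $K=\{0\}$. Then some controller that does not depend on $t_f$ achieves $W+E\le C\delta^2$ for all $t_f$ and all $T\in\Theta_0$.
\end{proposition}

For a second arm that carries some force, there are thus three cases.
\begin{enumerate}
\item The vectors $\omega(t),f(t)$ are not all parallel. Then the excess is $O(\delta^2)$ near $T$. If the vectors $\omega(t)$ alone are not all parallel, as in~\cite{Aghili}, this holds on all of $\Theta$.
\item The vectors $\omega(t),f(t),m(t)$ are all parallel. Then the task hides part of the pose, but the coefficient of $\delta\sqrt{t_f}$ is zero.
\item The vectors $\omega(t),f(t)$ are parallel to a line and some $m(t)$ is not. Then the optimal coefficient is $2\sqrt\Psi>0$.
\end{enumerate}

\subsection{Weighted Norms and Dynamics of the Second Arm}\label{sec:ext}
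The proofs of Propositions~\ref{prop:lower}--\ref{prop:bounded} use the objective only through \eqref{eq:p}, with $B(T)$ smooth and $H(T)$ smooth and positive definite. They therefore apply to any such pair, with $D_\xi$ defined as the derivative in \eqref{eq:D}.

\begin{proposition}\label{prop:weights}
Measure actuation by $|u_1|^2_{\Lambda_1}+|u_2|^2_{\Lambda_2}$ with constant $\Lambda_1,\Lambda_2\succ0$. For every $T$, every task with $\omega=0$ and constant $w_d$ has $\Psi(T)>0$, unless $w_d$ lies in a certain set of measure zero.
\end{proposition}
{\sc Proof:} Completing the square gives \eqref{eq:p} with $H=\Lambda_2+T\Lambda_1T^\top$ and $B=H^{-1}T\Lambda_1$. Differentiating $Hu^*=T\Lambda_1w_d$ gives $HD_\xi=[\xi]\Lambda_2u^*$ for $\xi\in K$. For $\xi=(f,0)\in K$ this equals $(f\times\tilde m,0)$, where $\tilde m$ is the lower half of $\Lambda_2u^*$. The lower right block of $\Lambda_2$ is invertible, so $f\times\tilde m$ is a nonzero polynomial function of $u^*$. Since $B$ is invertible, it vanishes only on a null set of loads. \hfill$\Box$

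\medskip
The loss would disappear for a weight that is invariant under changes of frame, that is, one with $[\xi]\Lambda_2=-\Lambda_2[\xi]^\top$. It is a classical fact that no positive definite weight has this property~\cite{Duffy}, and $\Psi$ measures what this fact costs a self-tuning controller.

The loss also disappears if one gives up norm minimization. Under the nonsqueezing rule of Walker {\em et al.}~\cite{Walker}, each arm supplies half of the resultant, so $B=\frac12T^{-\top}$. If $W$ measures the deviation from this rule, then $D_\xi=-[\xi]^\top u^*$ vanishes on $K$, and $\Psi=0$ for every task.

We return to the Euclidean norm and restore the dynamics of the second arm. Equation \eqref{eq:plant} becomes
\begin{equation}\label{eq:full}
w+T^\top b=N(u+d),
\end{equation}
where $b$ is the wrench needed to move the second arm alone. Let the controller measure the joint motion of both arms exactly, and read $n$ in \eqref{eq:meas} as a closure error, such as slip in a grasp. As in~\cite{Aghili}, the relative pose of the bases is unknown. Assume that the value $b_d$ of $b$ along the reference is continuous with period one, and add $\|b-b_d\|^2$ to $E$. The ideal wrench is now $u^*=B(w_d+T^\top b_d)$, and $m$ again denotes its moment part.

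\begin{proposition}\label{prop:full}
Suppose that $\omega(t)$ and the force part of $u^*(t)-b_d(t)$ are always parallel to a unit vector $a$. Then Propositions~\ref{prop:lower} and~\ref{prop:fragile} hold for the model \eqref{eq:full}, with $\Psi_0$ from \eqref{eq:Psi0} in place of $\Psi$.
\end{proposition}
{\sc Proof:} Use only multiples $\xi$ of $(a,0)$. They translate the second arm together with its base, so its initial joint configuration is unchanged. They satisfy $T'\nu_d=T\nu_d$, so $b_d$ is unchanged, and they satisfy $(T-T')^\top(u^*-b_d)=0$.

Replace $u_2$ by $u_2-b$ in \eqref{eq:mask}. Then the nominal motions and commands also solve \eqref{eq:full} and \eqref{eq:meas} at $T'$. Since
\[
u_2-b=(u^*-b_d)+p+O(|w-w_d|+|b-b_d|),
\]
the bound \eqref{eq:energy} still holds. Moreover $p'=u_2-B'(w+T'^\top b-N'd')$, so \eqref{eq:rem} holds with $D_\xi$ the derivative of $B(w_d+T^\top b_d)$. As in \eqref{eq:D},
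\[
HD_\xi=[\xi]u^*-TT^\top[\xi]^\top(u^*-b_d)=[\xi]u^* .
\]
Both proofs now apply with $K$ replaced by the line through $(a,0)$. On this line \eqref{eq:Psi} has value $\Psi_0$, by the computation in Proposition~\ref{prop:geometry}. \hfill$\Box$

%------------------------------------------------------
\section{Conclusions}
%------------------------------------------------------
For periodic tasks in the model \eqref{eq:plant}--\eqref{eq:meas}, tracking with error energy $O(\delta^2)$ needs neither a changing rotation axis nor an accurate initial pose. Minimum-norm actuation is harder. Its locally minimax excess under accurate tracking is $(2\sqrt\Psi+o(1))\,\delta\sqrt{t_f}$, and $\Psi$ is positive for a task as simple as holding an unbalanced beam.

The controller of Proposition~\ref{prop:upper} serves to show that the constant is exact. It knows the horizon and the disturbance level, uses past accelerations and a gain that grows with $\delta$, and lets the first arm carry the load during Stage~1. The lower bound holds even with these privileges. With the dynamics of both arms we have proved only the lower bound. The exact constant in that model, and the constant for an unknown horizon, remain open.

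%-----------------------------------------------------------
\section*{Appendix A}
%-----------------------------------------------------------
From \eqref{eq:T},
\[
H=\begin{bmatrix}2I-[\rho\times]^2&-[\rho\times]\\ {[\rho\times]}&2I\end{bmatrix},\qquad
(TQ^{-1}T^\top)^{-1}=\begin{bmatrix}2I&[\rho\times]\\-[\rho\times]&2I-[\rho\times]^2\end{bmatrix}.
\]
In both matrices the Schur complement of the block $2I$ is $2J$. Block elimination gives, for $g,\mu\in\R^3$,
\begin{align*}
|(g,\mu)|^2_H&=2|g|_J^2+2|\mu+\tfrac12\rho\times g|^2,\\
|(g,\mu)|^2_{H^{-1}}&=\tfrac12|g+\tfrac12\rho\times\mu|^2_{J^{-1}}+\tfrac12|\mu|^2,\\
|T^\top(g,\mu)|^2_{Q^{-1}}&=\tfrac12|g|^2+\tfrac12|\mu+\tfrac12\rho\times g|^2_{J^{-1}} .
\end{align*}

For the beam, choose axes with $\rho=\rho_0e_x$ and $e_z$ vertical. Then $J=\operatorname{diag}(1,j,j)$ with $j=1+\rho_0^2/4$. The required wrench, expressed at the second grasp, is $T^{-\top}w_d=(w_0e_z,\ w_0(\rho_0/2-\Delta)e_y)$. Solving $(TQ^{-1}T^\top)^{-1}u^*=T^{-\top}w_d$ gives
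\[
m=-\frac{w_0\Delta}{2j}\,e_y,\qquad f=\Big(\frac{w_0}2+\frac{w_0\Delta\rho_0}{4j}\Big)e_z .
\]
Here $f\ne0$ because $|\Delta|\le\rho_0/2$. Thus $\Psi_0=2j|m|^2$, which is the right side of \eqref{eq:beam}.

By \eqref{eq:K}, $K$ consists of the vectors $\xi=(\alpha m+\beta f,\ \alpha f)$. For these, $[\xi]u^*=(\beta f\times m,\ \alpha f\times m)$, and $f\times m$ is parallel to $e_x$. Hence
\[
G(\xi)=\tfrac12|f|^2|m|^2(\alpha^2+\beta^2).
\]
Take $p=(g,0)$ with $g=\sqrt j\,|m|\,e_x$, so that $|p|_H^2=\Psi_0$. Then
\[
-[\xi]^\top p=(\alpha f\times g,\ \ \beta f\times g+\alpha m\times g).
\]
The vector $f\times g$ is parallel to $e_y$, while $m\times g$ and $\rho\times(f\times g)$ are parallel to $e_z$. Dropping the $e_z$ component in the third identity above gives
\[
P_{pp^\top}(\xi)\ge\tfrac12|f|^2|g|^2(\alpha^2+\beta^2/j)\ge G(\xi).
\]
So $\Psi\le\Psi_0$, which together with \eqref{eq:Psi0} proves \eqref{eq:beam}.

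%-----------------------------------------------------------
\section*{Appendix B}
%-----------------------------------------------------------
Substituting \eqref{eq:u1} in \eqref{eq:plant} gives
\[
\ddot e+2k\dot e+k^2e=M^{-1}\big(y(t)-y(t-1)\big),\qquad z(0)=0 .
\]
Up to the first exit from the tube, \eqref{eq:var} bounds the $L_2$ norm of the right side by $C\delta$, with $C$ independent of $k$. For $k\ge1$, the transfer functions from the right side to $e$, $\dot e$ and $\ddot e$ have modulus at most one on the imaginary axis. The impulse responses of the first two have $L_2$ norm at most $k^{-1/2}$. Hence
\[
\|z\|+\|\ddot e\|\le C\delta,\qquad\sup_t|z|\le C\delta/\sqrt k .
\]
If $k$ is a large enough multiple of $\delta^2$, the second bound is smaller than $r_z$, so no exit occurs. In the tube, Assumption~1 gives $|\nu-\nu_d|\le C|z|$ and $|w-w_d|\le C(|z|+|\ddot e|)$. Thus $E\le C\delta^2$. Finally, \eqref{eq:p} gives $p-(u_2-u^*)=B(Nd-(w-w_d))$, which proves the last bound in \eqref{eq:track}.

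%-----------------------------------------------------------
\section*{Appendix C}
%-----------------------------------------------------------
We prove Proposition~\ref{prop:bounded}. The form $F$ is uniformly positive definite on $\Theta_0$, and $T_\xi-T=[\xi]T+O(|\xi|^2)$. By continuity there are $r,c_0>0$ such that
\begin{equation}\label{eq:coercive}
\int_i^{i+1}\Big(|(T'-T)^\top B(T'')w_d|^2+|(T'-T)\nu|^2\Big)dt\ \ge\ c_0|T'-T|^2
\end{equation}
whenever $T,T',T''\in\Theta_0$ are within $2r$ of each other and $|z|\le r$ on $[i,i+1]$. We may take $r\le r_z$.

Use \eqref{eq:u1}, and run Stage~1, with projection on $\Theta_0$, for $\lceil C\delta^2/r^2\rceil$ periods. This gives $\hat T$ with $|\hat T-T|\le r$. So the set $\mathcal B=\{T'\in\Theta_0:|T'-\hat T|\le r\}$ contains $T$. In each later period $[i,i+1]$ apply $u_2=B(T^{(i)})w_d$. The first of these estimates is $\hat T$, and $T^{(i+1)}$ minimizes
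\[
\int_i^{i+1}\big(|y-T'^\top u_2|^2+|\nu_2-T'\nu|^2\big)dt\qquad\text{over }T'\in\mathcal B .
\]
The minimum is at most the value at $T'=T$. As long as $|z|\le r$, the triangle inequality and \eqref{eq:coercive} therefore give
\[
|T^{(i+1)}-T|^2\le C\int_i^{i+1}(|d|^2+|n|^2)\,dt .
\]
Sum over $i$, and add the cost of Stage~1 and of the period following it. This yields $\|u_2-u^*\|\le C\delta$, and hence \eqref{eq:var}, up to the first time at which $|z|=r$. The constant does not depend on $k$. By Appendix~B that time never occurs if $k$ is a large enough multiple of $\delta^2$. Then \eqref{eq:track} gives $W+E\le C\delta^2$. \hfill$\Box$

\end{document}
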